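# WB-graphs on known sparse decomposable graphs: the price of a third group

Claude

*Autonomous unpublished manuscript*

**Abstract**

The WB-graph of Pircalabelu (2022) compares two blocks of Gaussian groups through the inverses of their average covariance matrices. Its estimation in a standardized sup-norm is studied when each of the $L$ groups has a known decomposable graph of bounded degree on $p$ nodes, with no eigenvalue or incoherence condition. For $L=2$, order $\log p$ observations per group suffice. For every fixed $L\ge3$, order $\sqrt p$ are shown to be necessary in the worst case and order $\sqrt p\log^2p$ to be sufficient. Above an explicit sample size, a complex-valued plug-in estimator attains the minimax rate, including its dependence on $L$. With four groups, order $\sqrt p$ observations can be needed just to tell an empty WB-graph from a single edge.

Keywords: Within/between group similarity, Differential networks, Minimax lower bounds

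## 1 Introduction

The graph of a vector $Y\sim N(0,\Sigma)$ in $\mathbb R^p$ joins two nodes when the corresponding entry of $\Theta=\Sigma^{-1}$ is non-zero. If the degrees are bounded and the edges are not too weak, order $\log p$ observations identify the graph, however ill-conditioned $\Sigma$ is (Misra et al., 2020; see also Kelner et al., 2020). With data from several groups, one can estimate the graphs jointly, as in Danaher et al. (2014) and Lee and Liu (2015), or estimate a difference of two precision matrices, as in Zhao et al. (2014).

Pircalabelu (2022) divides $L$ groups into two blocks of similar groups, of sizes $K_1$ and $K_2$, and summarizes their contrast by

$$\Delta=\Omega_1-\Omega_2,\qquad \Omega_t=\bar\Sigma_t^{-1},\qquad \bar\Sigma_t=\frac1{K_t}\sum_{k\in\text{block }t}\Sigma^{(k)}.$$

The off-diagonal support of $\Delta$ is the WB-graph. For $n$ observations per group, that paper gives the sup-norm rate $(L\log p/n)^{1/2}$ and sign consistency, and interprets $\sqrt L$ as the cost of having $L$ groups. Its conditions C2 and C3 require $\Delta$ to have fewer than $p$ non-zero entries and bounded $\ell_1$ norm, and the average covariances to be incoherent.

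The motivation for the method is different: every group has a sparse graph, and the groups in a block resemble each other. We ask whether a logarithmic sample size is still enough under assumptions of that kind. It is enough for two groups. We show that it is not enough for three, for any estimator, even when all groups share one known forest of maximum degree three and only one entry of $\Delta$ is wanted. The error then contains a term of order $\sqrt p/n$. For known decomposable graphs of bounded degree we also construct an estimator that matches the lower bound above an explicit sample size, which can be far below $p$.

## 2 Proposed procedure

We observe $n$ independent vectors from $N(0,\Sigma^{(k)})$ in each group $k$, independently across groups, and $p\ge8$ throughout. Each group is Markov with respect to a known decomposable graph $G_k$ of maximum degree at most $d$. We put $\hat\Delta=\hat\Omega_1-\hat\Omega_2$, with $\hat\Omega_t=0$ if a maximum, square root or inverse below fails to exist.

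For a block with a single group, let $S$ be the sample covariance matrix. Let $Q(x)$ be the maximum of $2x^{\mathsf T}v-v^{\mathsf T}Sv$ over vectors $v$ with at most $2d+2$ non-zero entries. With $\phi_a=Q(e_a)^{-1/2}$, set

$$(\hat\Omega_t)_{ab}=\frac{Q(\phi_ae_a+\phi_be_b)-Q(\phi_ae_a-\phi_be_b)}{4\phi_a\phi_b}.\tag{1}$$

For a block with several groups, $\Omega_t$ is typically dense. Consider one group and drop its index. By decomposability (Lauritzen, 1996), the nodes can be numbered so that

$$Y_j=\beta_j^{\mathsf T}Y_{\pi(j)}+\sigma_j\varepsilon_j,\qquad \Sigma=(I-B)^{-1}D(I-B)^{-\mathsf T}.$$

Here $\pi(j)$ is the set of earlier neighbours of $j$, the $\varepsilon_j$ are independent standard normal, row $j$ of $B$ contains $\beta_j$, and $D=\operatorname{diag}(\sigma_j^2)$.

Plugging in least squares estimates lets up to $dp$ squared errors of order $1/n$ accumulate. We instead make each error a circular complex normal variable, all of whose positive powers have mean zero.

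Split the sample into two parts of size $n_0=\lfloor n/2\rfloor$. Let $\tilde X$ and $X$ hold the columns $\pi(j)$ of the two parts, and let $y$ be column $j$ of the second part. From the first part compute the unbiased residual variance $\hat\sigma_j^2$ and $V_j=4(\tilde X^{\mathsf T}\tilde X)^{-1}$. Choose $n_0\times|\pi(j)|$ matrices $O_1,O_2$, depending only on $X$, such that the columns of $(O_1,O_2)$ are orthonormal and orthogonal to those of $X$. Define

$$\hat\beta_j=(X^{\mathsf T}X)^{-1}X^{\mathsf T}y+\{V_j-(X^{\mathsf T}X)^{-1}\}^{1/2}O_1^{\mathsf T}y+\mathrm i\,V_j^{1/2}O_2^{\mathsf T}y,\tag{2}$$

where the square roots are positive semidefinite. Doing this in every group of the block gives

$$\hat\Omega_t=\operatorname{Re}\Big[\Big\{\frac1{K_t}\sum_k(I-\hat B_k)^{-1}\hat D_k(I-\hat B_k)^{-\mathsf T}\Big\}^{-1}\Big].\tag{3}$$

Transposes are never conjugated.

Several ingredients come from earlier work. Estimator (1) is a variant of the sparse regression step of Misra et al. (2020), and we claim no novelty for it. Removing bias with imaginary noise is due to Stefanski (1989); see also Novick and Stefanski (2002). The difficulty here is that the whitened perturbation in (3) can have diverging operator norm when $n\ll p$. We control its high powers instead, as Geman (1986) did for matrices with independent entries. Our lower bounds use the random-sign priors of nonparametric testing (Ingster and Suslina, 2003).

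General debiasing results for functionals of an unstructured covariance or precision matrix require $p<n$ (Koltchinskii and Zhilova, 2021; Chang and Kuchibhotla, 2026). Kong and Valiant (2018) estimate an explained variance from order $\sqrt p$ observations for isotropic covariates, and from a sublinear number under a condition number bound. We know of no earlier lower bound for $\Delta$ that separates two groups from three, and of no earlier guarantee with $n\ll p$ under the conditions of Section 4.

## 3 Computational aspects

Estimator (3) has no tuning parameter. The regressions cost $O(Lpnd^2)$ operations, the sparse triangular solves $O(Ldp^2)$, and the final inversion $O(p^3)$. Estimator (1) takes $p^{O(d)}$ operations once $S$ is available. When the graph is known, $v$ can be restricted to $a$, $b$ and their neighbours without changing the proof.

## 4 Properties

We use two conditions.

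**A1** Each $\Sigma^{(k)}$ is positive definite and Markov with respect to a known decomposable graph $G_k$ of maximum degree at most $d$.

**A2** For some $\rho\ge1$, every group $k$ of block $t$ satisfies $\Sigma^{(k)}\preceq\rho\,\bar\Sigma_t$.

Condition A2 measures within-block similarity. It holds automatically when $\rho\ge K_t$, and the estimator does not use $\rho$. Define an effective sample size and a rate for each block by

$$N_t=n\max(1,K_t/\rho),\qquad r_t=\sqrt{\frac{\log p}{N_t}}+\mathrm I(K_t\ge2)\,\frac{\sqrt{p\log p}}{N_t}.$$

The scale of the variables is unrestricted, so errors are measured by

$$\|A\|_\omega=\max_{a,b}\frac{|A_{ab}|}{\sqrt{\omega_a\omega_b}},\qquad\omega_a=(\Omega_1+\Omega_2)_{aa}.$$

This is equivalent to the sup-norm when the $\omega_a$ are bounded above and away from zero.

**Proposition 1.** *For every $d$ and $\tau\ge1$ there is a constant $C=C(d,\tau)$ with the following property. If A1 and A2 hold and*

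$$n\ge C(\log^2p+\log L),\qquad nN_t\ge Cp\log^4p\ \text{ for each block with }K_t\ge2,\tag{4}$$

*then $\|\hat\Delta-\Delta\|_\omega\le C(r_1+r_2)$ with probability at least $1-p^{-\tau}$.*

**Proposition 2.** *Let $\rho\ge8$, and let every $G_k$ be the forest $G$ of maximum degree three defined in Section 5. There are absolute constants $c,C>0$ such that the following hold for each block $t$ and every estimator $\tilde\Delta$.*

*(i) For each $0<\delta\le1/8$ there is a model satisfying A1 and A2 under which, with probability greater than $\delta$,*

$$\|\tilde\Delta-\Delta\|_\omega\ge c\min\Big\{1,\ \sqrt{\frac{\log(1/\delta)}{N_t}}+\mathrm I(K_t\ge2)\frac{\sqrt{p\log(1/\delta)}}{N_t}\Big\}.$$

*(ii) If $K_t\ge2$ and $n\ge C\log(Lp)$, there is such a model under which, with probability greater than $1/8$,*

$$\|\tilde\Delta-\Delta\|_\omega\ge c\min\Big\{1,\ \frac{\sqrt p}{N_t}\sqrt{\frac p{nN_t}}\Big\}.$$

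Take $\delta=p^{-\tau}$ in (i). For $d\ge3$, $\rho\ge8$ and sample sizes satisfying (4), the two propositions show that $r_1+r_2$ is the minimax rate at confidence $1-p^{-\tau}$, in the worst case over graphs. The rate jumps when a block acquires its second group, which first happens at $L=3$. Further groups do not increase it, and similar groups reduce it.

The number of groups does affect the total sample size at which this rate sets in. If $n\ge C\log(Lp)$, $nN_t=o(p/\log p)$ and $r_t\to0$, the bound in (ii) is of larger order than $r_t$. The second requirement in (4) is therefore necessary for that rate up to logarithms. For fixed $\rho$ and blocks of comparable size it reads $Ln\gtrsim\sqrt{Lp}$, again up to logarithms.

The next result shows that sparsity of the WB-graph itself does not remove the difficulty.

**Proposition 3.** *Let $K_1=K_2=2$ and $0<\theta\le1$. There are two finite families of models, with all groups Markov with respect to $G$, all variances at most $6$, and fewer than $p$ non-zero entries in $\Delta$, such that:*

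*(i) in the first family the WB-graph is empty;*

*(ii) in the second it consists of one known edge $a-b$, with $|\Delta_{ab}|\ge\theta/72$ and $\omega_a,\omega_b\le2$;*

*(iii) the two worst-case error probabilities of any test between the families sum to at least $1-20\,\theta n/\sqrt p$.*

Thus the sign consistency in Proposition 2 of Pircalabelu (2022) cannot be retained, by any method, if the $\ell_1$ bound and the incoherence condition are replaced by bounded degree of all five graphs. Four is the smallest number of groups for which this happens. For $L\le3$ one of $\Omega_1,\Omega_2$ is the precision matrix of a group and the other differs from it by $\Delta$. Both then have bounded degree, and Lemma 1 in Appendix I gives the rate $(\log p/n)^{1/2}$.

Proposition 1 is proved in Appendix I, and Propositions 2 and 3 in Appendix II.

## 5 A least favourable example

Let $m=\lfloor(p-5)/2\rfloor\ge p/8$. The forest $G$ consists of a path $Z_0,\dots,Z_m$, two leaves $a,b$ attached to $Z_0$, and one leaf $X_i$ attached to each $Z_i$ with $i\ge1$. The remaining nodes are isolated and standard normal.

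Let $\Gamma_{ij}=2^{-|i-j|/m}$ for $0\le i,j\le m$, so that $\Gamma^{-1}$ is tridiagonal, and let $\Pi=\operatorname{diag}(0,1,\dots,1)$. For $x\ge0$, $v\in\mathbb R^m$ and $\sigma>0$, the *mirror pair* $\mathcal M(x,v,\sigma^2)$ consists of the two groups obtained by taking all upper signs or all lower signs in

$$Z\sim N\big(0,(\Gamma^{-1}+x\Pi)^{-1}\big),\quad Y_a=\pm Z_0+\varepsilon_a,\quad Y_b=\pm Z_0+\varepsilon_b,\quad X_i=\pm v_iZ_i+\sigma\varepsilon_i.\tag{5}$$

Averaging the two covariance matrices cancels all covariances between the path and the leaves. The inverse $\Omega$ of the average is therefore block diagonal, with path block $\Gamma^{-1}+x\Pi$. Let $H$ have rows $e_0^{\mathsf T},e_0^{\mathsf T},v_1e_1^{\mathsf T},\dots,v_me_m^{\mathsf T}$, and let $\Psi=\operatorname{diag}(1,1,\sigma^2I_m)$. By the Woodbury identity, the leaf block of $\Omega$ is

$$\Psi^{-1}-\Psi^{-1}H\big(\Gamma^{-1}+x\Pi+H^{\mathsf T}\Psi^{-1}H\big)^{-1}H^{\mathsf T}\Psi^{-1}.\tag{6}$$

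In particular, if $v=\beta s$ with $s\in\{-1,1\}^m$, then

$$\Omega_{ab}=-g(x+\beta^2/\sigma^2),\qquad g(x)=e_0^{\mathsf T}(A+x\Pi)^{-1}e_0,\qquad A=\Gamma^{-1}+2e_0e_0^{\mathsf T}.\tag{7}$$

Within either group, the precision entries at $a$ and $b$ depend only on the law of $(Y_a,Y_b,Z_0)$. After pooling, $\Omega_{ab}$ also depends on $\|v\|^2$, a sum over $m$ distant edges that cannot be estimated more accurately than $\sqrt m/n$.

The testing bounds use only $\Gamma_{ii}=1$ and $\Gamma_{0i}\ge1/2$, so other graphs can replace the path. Let $\mathsf L$ be the Laplacian of a bounded-degree expander on $m+1$ nodes with spectral gap $\lambda$. Then

$$\Big\{\mathsf L+\frac{\lambda}{3(m+1)}I\Big\}^{-1}=\frac3\lambda\mathbf 1\mathbf 1^{\mathsf T}+R,\qquad 0\preceq R\preceq I/\lambda,$$

and the corresponding correlation matrix can serve as $\Gamma$. Decomposability is lost, but all covariance and precision entries are now bounded. For $L=3$, the lower bound $c\min(1,\sqrt p/n)$ then holds in the ordinary sup-norm, although each of the three precision matrices can be estimated in that norm at rate $(\log p/n)^{1/2}$.

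## 6 Discussion

For known decomposable graphs of bounded degree, passing from two groups to three raises the worst-case sample size from order $\log p$ to order $\sqrt p$, up to logarithms. A logarithmic guarantee for WB-graphs therefore needs some assumption beyond sparsity of the group graphs, which is not the case for ordinary differential networks.

The results have three limits. The least favourable models have condition number polynomial in $p$, and the lower bounds do not apply to uniformly well-conditioned classes. The exact rate is not determined when (4) fails. Finally, the upper bound needs known decomposable graphs. If their partial correlations are bounded away from zero, the graphs can first be recovered by the method of Misra et al. (2020), but unknown weak edges and non-decomposable graphs remain open.

## Appendix I

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|F\|_q=(\mathrm E|F|^q)^{1/q}$. Constants may change from line to line. Three standard facts are used.

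**F1** (Davidson and Szarek, 2001). For $k\le n$, the singular values of an $n\times k$ standard normal matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.

**F2** (Tropp, 2012, Theorem 6.2). Let $M_i$ be independent centred symmetric $p\times p$ matrices with $\mathrm EM_i^h\preceq\frac{h!}2R^{h-2}A_i^2$ for all integers $h\ge2$, and let $\varsigma^2=\|\sum A_i^2\|$. Then $P\{\lambda_{\max}(\sum M_i)\ge x\}\le p\exp\{-x^2/(2\varsigma^2+2Rx)\}$.

**F3** (Hanson–Wright; Rudelson and Vershynin, 2013). For a standard normal vector $z$ and $q\ge1$, $\|z^{\mathsf T}Mz-\operatorname{tr}M\|_q\le C(\sqrt q\|M\|_F+q\|M\|)$.

**Lemma 1.** *Suppose that a block has at most two groups and that $\Omega=\bar\Sigma^{-1}$ has at most $d$ non-zero off-diagonal entries per row. Let $S$ in (1) be the average sample covariance matrix. For a constant $C=C(d,\tau)$, if $n\ge C\log p$, then with probability at least $1-p^{-\tau}/2$,*

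$$|\hat\Omega_{ab}-\Omega_{ab}|\le C\,(\Omega_{aa}\Omega_{bb}\log p/n)^{1/2}\quad\text{for all }a,b.$$

*Proof.* By F1 and a union bound over supports and groups, with the stated probability,

$$|v^{\mathsf T}Sv-v^{\mathsf T}\bar\Sigma v|\le\eta\,v^{\mathsf T}\bar\Sigma v$$

for all $(2d+2)$-sparse $v$, where $\eta=C'(\log p/n)^{1/2}\le1/2$. If $x$ is supported on $\{a,b\}$, then $\Omega x$ is $(2d+2)$-sparse. Hence

$$x^{\mathsf T}\Omega x/(1+\eta)\le Q(x)\le x^{\mathsf T}\Omega x/(1-\eta).$$

By polarization, the error in (1) is at most $\eta(\phi_a^2\Omega_{aa}+\phi_b^2\Omega_{bb})/(\phi_a\phi_b)\le6\eta(\Omega_{aa}\Omega_{bb})^{1/2}$. □

The next two lemmas concern the following setting. Let $U_1,\dots,U_K$ be real $p\times p$ matrices with $\sum U_kU_k^{\mathsf T}=I$ and $\|U_k\|^2\le\kappa\le1$, and put $U=(U_1,\dots,U_K)$. Let $W=\operatorname{diag}(W_1,\dots,W_K)$ be strictly lower triangular with independent rows. The real and imaginary parts of row $j$ are independent $N(0,R_j/2)$ vectors, with $\operatorname{tr}R_j\le\nu$. Define

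$$\Xi_{\lambda\mu}=UW^\lambda(W^{\mathsf T})^\mu U^{\mathsf T},\qquad \Xi=\sum_{\lambda+\mu\ge1}\Xi_{\lambda\mu}=U(I-W)^{-1}(I-W)^{-\mathsf T}U^{\mathsf T}-I.$$

The sum is finite because $W$ is nilpotent. Put $\alpha=\kappa\nu$ and $\epsilon=\nu\max(1,\sqrt{\kappa p})$, so that $\alpha\sqrt p\le\epsilon$.

**Lemma 2.** *Let $u,v$ be real unit vectors. Let $F=u^{\mathsf T}\Xi_{\lambda_1\mu_1}\cdots\Xi_{\lambda_\ell\mu_\ell}v$, where each $\lambda_i+\mu_i\ge1$, and let $h=\sum(\lambda_i+\mu_i)$. For every integer $q\ge1$,*

$$\|F\|_{2q}\le(2\ell q)^{h/2}\times\begin{cases}\sqrt\alpha\;\epsilon^{(h-1)/2},&\ell=1,\\ \alpha\sqrt p\;\epsilon^{(h-2)/2},&\ell\ge2.\end{cases}$$

*If $\ell=h=2$, then also $\|F\|_{2q}\le C\alpha(\sqrt{pq}+q)$.*

*Proof.* Write $W=\sum_iz_iE_i$ with independent standard complex normal $z_i$ and $E_i=e_{j(i)}w_i^{\mathsf T}$. The real vector $w_i$ is supported on the coordinates preceding $j(i)$ in its block, and $\sum_{i:j(i)=j}w_iw_i^{\mathsf T}=R_j$. Expanding each factor gives $F=\sum_{\mathbf i}\gamma_{\mathbf i}z_{i_1}\cdots z_{i_h}$ with real coefficients.

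*Step 1: reduction to the coefficients.* The polynomial $F^q$ has coefficient array $\tilde\gamma=\gamma^{\otimes q}$. By the complex Wick formula,

$$\mathrm E|F|^{2q}=\sum_{\mathbf i}\sum_{\varpi}\tilde\gamma_{\mathbf i}\tilde\gamma_{\mathbf i\circ\varpi}\le\sum_{\mathbf i}\tilde\gamma_{\mathbf i}^2\;\#\{\varpi:\tilde\gamma_{\mathbf i\circ\varpi}\ne0\},$$

where $\varpi$ ranges over permutations of the $hq$ positions. The inequality follows by applying $xy\le(x^2+y^2)/2$ to the non-zero terms and using the symmetry $(\mathbf i,\varpi)\mapsto(\mathbf i\circ\varpi,\varpi^{-1})$.

The positions form at most $2\ell q$ runs, one for each power of $W$ or $W^{\mathsf T}$. Since $E_iE_{i'}=0$ unless $j(i')<j(i)$, a non-zero coefficient requires the values $j(i)$ to be strictly decreasing along a run of $W$ and strictly increasing along a run of $W^{\mathsf T}$. A permutation counted above is therefore determined by the run to which it assigns each entry of $\mathbf i$. There are at most $(2\ell q)^{hq}$ assignments, so

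$$\|F\|_{2q}\le(2\ell q)^{h/2}\Big(\sum\gamma_{\mathbf i}^2\Big)^{1/2}.$$

*Step 2: the sum of squared coefficients.* Define

$$\mathcal A(M)=\sum_iE_iME_i^{\mathsf T}=\operatorname{diag}\big(\operatorname{tr}(R_jM)\big)_j,\qquad\mathcal A^*(M)=\sum_iE_i^{\mathsf T}ME_i=\sum_jM_{jj}R_j,$$

and $\Phi_{\lambda\mu}(M)=U\{\mathcal A^\lambda\mathcal A^{*\mu}(U^{\mathsf T}MU)\}U^{\mathsf T}$. These maps preserve positive semidefiniteness, the adjoint of $\Phi_{\lambda\mu}$ is $\Phi_{\mu\lambda}$, and

$$\sum\gamma_{\mathbf i}^2=\big\langle uu^{\mathsf T},\ \Phi_{\lambda_1\mu_1}\cdots\Phi_{\lambda_\ell\mu_\ell}(vv^{\mathsf T})\big\rangle.\tag{8}$$

On positive semidefinite matrices, $\mathcal A^*$ multiplies the trace of each diagonal block by at most $\nu$. The norm of $\mathcal A(M)$ is at most $\nu$ times the largest norm of a diagonal block of $M$. For $M\succeq0$, the block $U_k^{\mathsf T}MU_k$ has norm at most $\kappa\|M\|$ and trace at most $\kappa\operatorname{tr}M$. Hence, for $\lambda\ge1$ and $M\succeq0$,

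$$\|\Phi_{\lambda0}(M)\|\le\kappa\nu^\lambda\|M\|,\qquad\|\Phi_{\lambda\mu}(M)\|\le\kappa\nu^{\lambda+\mu}\operatorname{tr}M.\tag{9}$$

For $\ell=1$, this bounds (8) by $\kappa\nu^h\le\alpha\epsilon^{h-1}$, after passing to the adjoint if $\lambda_1=0$.

The first bound in (9) gives $\|\Phi_{\lambda0}(M)\|_F\le\kappa\sqrt p\,\nu^\lambda\|M\|_F$. The same holds for $\Phi_{0\lambda}$, because $\|\Phi_{0\lambda}(M)\|_F^2=\langle\Phi_{\lambda0}\Phi_{0\lambda}(M),M\rangle$. For $\lambda,\mu\ge1$, the second bound gives

$$\|\Phi_{\lambda\mu}(M)\|_F\le\kappa\sqrt p\,\nu^{\lambda+\mu}\operatorname{tr}M\le\kappa p\,\nu^{\lambda+\mu}\|M\|_F.$$

Since $\nu\le\epsilon$, $\kappa\sqrt p\,\nu\le\epsilon$ and $\kappa p\nu^2\le\epsilon^2$, in all cases

$$\|\Phi_{\lambda\mu}(M)\|_F\le\epsilon^{\lambda+\mu}\|M\|_F,\qquad\|\Phi_{\lambda\mu}(vv^{\mathsf T})\|_F\le\alpha\sqrt p\,\epsilon^{\lambda+\mu-1}.$$

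For $\ell\ge2$, move the first map in (8) onto $uu^{\mathsf T}$ and apply the Cauchy–Schwarz inequality. Using the second bound at both ends and the first bound in between gives $\sum\gamma_{\mathbf i}^2\le\alpha^2p\,\epsilon^{h-2}$.

*Step 3: the case $\ell=h=2$.* Here $F=z^{\mathsf T}\gamma z$, with $\mathrm EF=0$ and $\|\gamma\|_F\le\alpha\sqrt p$. For real $x$,

$$\Big\|U\Big(\sum x_iE_i\Big)U^{\mathsf T}\Big\|^2\le\kappa\Big\|\sum x_iE_i\Big\|_F^2\le\alpha\|x\|^2,$$

so $\|\gamma\|\le\alpha$. Now apply F3 to the real and imaginary parts of $F$. □

**Lemma 3.** *There are absolute constants $c,C>0$ with the following property. Let $q\ge5\log p$ be an integer with $\epsilon q^2\le c$, and let $u_1,\dots,u_p$ be real unit vectors. With probability at least $1-3e^{-q/4}$, the matrix $I+\Xi$ is invertible and*

$$\max_{a,b}\big|u_a^{\mathsf T}\{(I+\Xi)^{-1}-I\}u_b\big|\le Cr,\qquad r=\sqrt{\alpha q}+\alpha\sqrt{pq}.$$

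*Proof.* Let $P=\sum_{\ell=0}^{q-1}(-\Xi)^\ell$, and expand $u^{\mathsf T}(P-I)v$ into terms of the form in Lemma 2. There are at most $4^h$ terms of degree $h$, since each position holds $W$ or $W^{\mathsf T}$ and does or does not end a factor. We bound their contributions to the $2q$-norm.

The terms with $\ell=1$ contribute at most

$$\sqrt\alpha\sum_{h\ge1}(32q)^{h/2}\epsilon^{(h-1)/2}\le C\sqrt{\alpha q}.$$

Those with $\ell=h=2$ contribute at most $Cr$, because $\alpha q\le1$. In the remaining terms $h\ge3$ and $2\le\ell\le\min(h,q)$, so $(2\ell q)^{h/2}\le(2q^2)^{h/2}(h/q)^{3/2}$. They contribute at most

$$32\,\alpha\sqrt{pq}\sum_{h\ge3}h^{3/2}(32\epsilon q^2)^{(h-2)/2}\le C\alpha\sqrt{pq}.$$

Thus $\|u^{\mathsf T}(P-I)v\|_{2q}\le Cr$ for all real unit $u,v$. By Markov's inequality, $\max_{a,b}|u_a^{\mathsf T}(P-I)u_b|\le eCr$ outside an event of probability at most $p^2e^{-2q}\le e^{-q}$. Since $r\le1$ for small $c$, we also have $\mathrm E\|P\|_F\le Cp$.

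For the remainder, apply Lemma 2 with second moments and $\ell=q$:

$$\|e_a^{\mathsf T}\Xi^qe_b\|_2\le32q\,\alpha\sqrt p\sum_{h\ge q}(32q\epsilon)^{(h-2)/2}\le C\alpha\sqrt p\,e^{-q}.$$

Hence $\mathrm E\|\Xi^q\|_F\le C\alpha p^{3/2}e^{-q}$. Outside an event of probability at most $2e^{-q/4}$,

$$\|P\|\le Cpe^{q/4},\qquad\|\Xi^q\|\le C\alpha p^{3/2}e^{-3q/4}\le1/2.$$

The identity $(I+\Xi)P=I-(-\Xi)^q$ then shows that $I+\Xi$ is invertible, and

$$\|(I+\Xi)^{-1}-P\|\le2\|P\|\,\|\Xi^q\|\le C\alpha p^{5/2}e^{-q/2}\le C\alpha\le Cr.\qquad□$$

**Proof of Proposition 1.** Blocks with one group are covered by Lemma 1. Fix a block with $K\ge2$ groups and drop the index $t$. It suffices to prove that $|\hat\Omega_{ab}-\Omega_{ab}|\le Cr_t(\Omega_{aa}\Omega_{bb})^{1/2}$ for all $a,b$, with probability at least $1-p^{-\tau}/2$.

*Step 1: the first part of the sample.* Put

$$T_k=(I-B_k)^{-1}\hat D_k^{1/2},\qquad\check\Sigma=K^{-1}\sum_kT_kT_k^{\mathsf T},\qquad\check\Omega=\check\Sigma^{-1}.$$

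Let $f_{kj}$ be the columns of $K^{-1/2}\bar\Sigma^{-1/2}(I-B_k)^{-1}D_k^{1/2}$. Then $\sum f_{kj}f_{kj}^{\mathsf T}=I$, and A2 gives $\|f_{kj}\|^2\le n/N$. Moreover,

$$\bar\Sigma^{-1/2}\check\Sigma\bar\Sigma^{-1/2}-I=\sum_{k,j}(\hat\sigma_{kj}^2/\sigma_{kj}^2-1)f_{kj}f_{kj}^{\mathsf T}.$$

Given the earlier columns of its group, each variance ratio has law $\chi^2_{n'}/n'$ with $n'=n_0-|\pi(j)|\ge n/4$. The ratios are therefore independent. The sum is distributed as a sum of independent matrices $(z^2-1)ff^{\mathsf T}/n'$, with $n'$ terms for each column $f$ and standard normal $z$. Since $\mathrm E|z^2-1|^h\le2^hh!$, F2 applies to both signs with $R=8/N$ and $\varsigma^2\le32/N$. With probability at least $1-p^{-\tau}/6$,

$$\|\bar\Sigma^{-1/2}\check\Sigma\bar\Sigma^{-1/2}-I\|\le C(\log p/N)^{1/2}\le1/2.\tag{10}$$

On this event, $\check\Omega_{aa}\le2\Omega_{aa}$ and $|\check\Omega_{ab}-\Omega_{ab}|\le C(\Omega_{aa}\Omega_{bb}\log p/N)^{1/2}$.

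By F1 and (4), outside an event of probability at most $CKpe^{-cn}\le p^{-\tau}/6$, the following also hold at every node of every group:

$$\tfrac12\le\hat\sigma_j^2/\sigma_j^2\le2,\qquad\tfrac12\Sigma_{\pi\pi}\preceq\tilde X^{\mathsf T}\tilde X/n_0\preceq2\Sigma_{\pi\pi},\qquad\tfrac12\Sigma_{\pi\pi}\preceq X^{\mathsf T}X/n_0.\tag{11}$$

Here $\Sigma_{\pi\pi}$ is the covariance matrix of $Y_{\pi(j)}$. The second relation gives $V_j\preceq(8/n_0)\Sigma_{\pi\pi}^{-1}$, and the last two together give $V_j\succeq(X^{\mathsf T}X)^{-1}$.

*Step 2: the errors are exactly normal.* Condition on a first part for which (10) and the first two relations in (11) hold. Define $\zeta_j=\hat\beta_j-\beta_j$ if $V_j\succeq(X^{\mathsf T}X)^{-1}$, and $\zeta_j=V_j^{1/2}(O_1+\mathrm iO_2)^{\mathsf T}y$ otherwise.

Given the earlier columns of the second part, $y\sim N(X\beta_j,\sigma_j^2I)$. By orthogonality, the real and imaginary parts of $\zeta_j$ are then independent $N(0,\sigma_j^2V_j)$ vectors in both cases. This conditional law does not depend on the earlier columns, so the $\zeta_j$ are independent over nodes and groups.

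*Step 3: application of Lemma 3.* Let $\mathcal E_k$ hold the $\zeta_j$ in the positions that the $\beta_j$ occupy in $B_k$, and set

$$W_k=\hat D_k^{-1/2}\mathcal E_kT_k,\qquad U_k=K^{-1/2}\check\Sigma^{-1/2}T_k.$$

Each $W_k$ is strictly lower triangular in the numbering of its group, and the permutation can be absorbed in $U_k$. We have $\sum U_kU_k^{\mathsf T}=I$. Since $T_kT_k^{\mathsf T}\preceq2\Sigma^{(k)}$ and $\check\Sigma\succeq\bar\Sigma/2$, we may take $\kappa=\min(1,4n/N)$. Also,

$$\operatorname{tr}R_j=2(\sigma_j^2/\hat\sigma_j^2)\operatorname{tr}\{V_j(T_kT_k^{\mathsf T})_{\pi\pi}\}\le64d/n_0=:\nu.$$

Thus $\alpha\le Cd/N$ and $\epsilon\le Cd\max\{1/n,\sqrt{p/(nN)}\}$.

On the event (11) we have $\hat B_k=B_k+\mathcal E_k$, so $(I-\hat B_k)^{-1}\hat D_k^{1/2}=T_k(I-W_k)^{-1}$. The matrix inverted in (3) is then $\check\Sigma^{1/2}(I+\Xi)\check\Sigma^{1/2}$. With the unit vectors $u_a=\check\Sigma^{-1/2}e_a/\check\Omega_{aa}^{1/2}$, whenever $I+\Xi$ is invertible,

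$$\hat\Omega_{ab}-\check\Omega_{ab}=(\check\Omega_{aa}\check\Omega_{bb})^{1/2}\operatorname{Re}\,u_a^{\mathsf T}\{(I+\Xi)^{-1}-I\}u_b.$$

Take $q=\lceil(4\tau+8)\log p\rceil$. Then $3e^{-q/4}\le p^{-\tau}/6$, and (4) gives $\epsilon q^2\le c$. Lemma 3 and the consequences of (10) complete the proof. □

## Appendix II

We use the notation of Section 5. A prime denotes restriction to the coordinates $1,\dots,m$.

**Lemma 4.** *Let $0\le x\le1/m$, $y=(A+x\Pi)^{-1}e_0$ and $w=(\Gamma e_0)'/3$. Then $g(0)-g(x)=x\,w^{\mathsf T}y'\ge mx/72$.*

*Proof.* Since $A\Gamma e_0=3e_0$, we have $w=(A^{-1}e_0)'$. Coordinate $0$ of the identity $y=A^{-1}e_0-xA^{-1}\Pi y$ gives the equality. The other coordinates give $y'=\{I+x(A^{-1})'\}^{-1}w$. As $A^{-1}\preceq\Gamma$, we have $\|(A^{-1})'\|\le m$. Therefore $w^{\mathsf T}y'\ge\|w\|^2/2\ge m/72$. □

**Lemma 5.** *Draw $s$ uniformly from $\{-1,1\}^m$, and then $M$ independent observations of the form (5) with $v=\beta s$. The sign and the numbers $x,\beta,\sigma$ may vary between observations, subject to $\beta^2/\sigma^2\le\vartheta$. Let $P$ be the law of the data and $P_0$ their law when every $v$ is replaced by $0$. Then $\mathrm{KL}(P,P_0)\le\frac32mM^2\vartheta^2$.*

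*Proof.* The data outside the leaves $X_i$ have the same law under $P$ and $P_0$, and are independent of $s$. Given these data, the standardized columns of the $X_i$ are independent. Their laws are $\frac12N(\mu_i,I)+\frac12N(-\mu_i,I)$ under $P$ and $N(0,I)$ under $P_0$, where $\|\mu_i\|^2\le\vartheta\sum Z_i^2$ and the sum is over observations.

For one column, $\mathrm{KL}\le\log(1+\chi^2)=\log\cosh\|\mu_i\|^2\le\|\mu_i\|^4/2$. Finally, $\mathrm E(\sum Z_i^2)^2\le3M^2$ because $\operatorname{Var}Z_i\le1$. □

We use the following testing inequalities (Tsybakov, 2009, Chapter 2). The two error probabilities of any test sum to at least $1-\mathrm{TV}$, and

$$1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}},\qquad\mathrm{TV}\le(\mathrm{KL}/2)^{1/2},\qquad\mathrm{TV}\le\tfrac12(\chi^2)^{1/2}.$$

**Proof of Proposition 2.** Write $K=K_t$, $N=N_t$ and $J=\lceil K/\rho\rceil$, so that $N\le Jn\le2N$. Since $\rho\ge8$, we have $2J\le K$ if $K\ge2$, and $4J\le K$ if $K>\rho$.

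*Reduction to testing.* In each construction we specify some *active* groups of block $t$, among which every covariance matrix occurs at least $J$ times. Let $\Omega$ be the inverse of their average covariance matrix. It will always satisfy $\Omega_{aa},\Omega_{bb}\le1$.

To complete the model, multiply the active covariance matrices by $K$ divided by the number of active groups. Give the remaining groups of the block covariance $\eta I$, and those of the other block covariance $I$. For small $\eta>0$, conditions A1 and A2 hold and $\omega_a,\omega_b\le2$. As $\eta\to0$, $\Omega_t\to\Omega$.

Suppose that an entry of $\Omega$ indexed within $\{a,b\}$ is constant on each of two finite families, and that the two values differ by $\gamma$. For small $\eta$, thresholding the corresponding entry of $\tilde\Delta$ at the midpoint gives a test that errs only if $\|\tilde\Delta-\Delta\|_\omega\ge\gamma/8$. If mixtures over the two families satisfy $\mathrm{KL}\le\frac14\log(1/\delta)$, then under some model the test errs with probability at least $\delta^{1/4}/4>\delta$.

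*Part (i), first term.* Use $J$ active groups with common covariance matrix $I$ or $I+\theta e_ae_a^{\mathsf T}$, where $\theta^2=\min\{1,\log(1/\delta)/(Jn)\}$. The values of $\Omega_{aa}$ differ by at least $\theta/2$, and $\mathrm{KL}\le Jn\theta^2/4\le\frac14\log(1/\delta)$.

*Part (i), second term.* Let $K\ge2$. Compare $J$ copies of $\mathcal M(0,0,1)$ with $J$ copies of $\mathcal M(0,\beta s,1)$, where

$$\beta^2=\min\Big\{\frac1m,\ \frac{\sqrt{\log(1/\delta)}}{10N\sqrt m}\Big\}.$$

Lemma 5 with $M=2Jn\le4N$ gives $\mathrm{KL}\le24mN^2\beta^4\le\frac14\log(1/\delta)$. By (7) and Lemma 4, the values of $\Omega_{ab}$ differ by at least $m\beta^2/72$. Since $m\ge p/8$, the larger of the two separations proves (i).

*Part (ii).* If $K\le\rho$, then $N=n$, and the claim follows from (i) because $\min(1,p/n^2)\le\min(1,\sqrt p/n)$. Otherwise let $\beta^2=1/m$, $0<\theta\le1$ and $\xi\in\{-1,1\}^J$. Use the $4J$ active groups

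$$\mathcal M\big(0,(1+\theta\xi_l)\beta s,1\big),\qquad\mathcal M\big(0,(1-\theta\xi_l)\beta s,1\big),\qquad l=1,\dots,J.$$

The family used for comparison has $\theta=0$.

We first bound the separation. Let $H$ correspond to $v=\beta s$. The average covariance matrix is block diagonal, with leaf block $\Psi_\theta+H\Gamma H^{\mathsf T}$, where

$$\Psi_\theta=\operatorname{diag}\big(1,1,\ I+\theta^2\beta^2\operatorname{diag}(s)\Gamma'\operatorname{diag}(s)\big).$$

The Woodbury identity gives $\Omega_{ab}=-g_\theta$ for all $s$ and $\xi$, where

$$g_\theta=e_0^{\mathsf T}(A+B_\theta)^{-1}e_0,\qquad B_\theta=\operatorname{diag}\big(0,\ \beta^2(I+\theta^2\beta^2\Gamma')^{-1}\big).$$

Take $y$ and $w$ from Lemma 4 with $x=\beta^2$. Since $\|\beta^2\Gamma'\|\le1$, we have $(B_0-B_\theta)'\succeq\theta^2\beta^4\Gamma'/2$. The Schur complement of $\Gamma_{00}=1$ is positive semidefinite, so $\Gamma'\succeq9ww^{\mathsf T}$. From $g_\theta\ge2y_0-y^{\mathsf T}(A+B_\theta)y$ we obtain

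$$g_\theta-g_0\ge y^{\mathsf T}(B_0-B_\theta)y\ge\tfrac92\theta^2(\beta^2w^{\mathsf T}y')^2\ge\theta^2/1152.\tag{12}$$

We next bound the total variation distance, with $s$ and $\xi$ uniform. The data outside the leaves $X_i$ have the same law in all these models. By F1 and $n\ge C\log(Lp)$, with probability at least $0.99$ every path column $\mathbf Z_i$ in every active group has $\|\mathbf Z_i\|^2\le2n$.

On that event, the column of $X_i$ can be simulated from a single variable $u\sim N(\sqrt{2n}\,v_i,1)$, as $\pm u\mathbf Z_i/\sqrt{2n}$ plus independent $N(0,I-\mathbf Z_i\mathbf Z_i^{\mathsf T}/(2n))$ noise. Up to an additive $0.01$, it therefore suffices to consider observations

$$u_i\sim N\big(s_i(\mu+\zeta_\xi),I_{4J}\big),\qquad i=1,\dots,m,$$

independent given $s$ and $\xi$. Here $\mu=\sqrt{2n}\beta\mathbf 1$, and the four coordinates of $\zeta_\xi$ belonging to $l$ are $\sqrt{2n}\beta\theta\xi_l(1,1,-1,-1)$. Put $\Lambda=\|\mu\|^2=8Jn/m$. Then $\zeta_\xi\perp\mu$. For an independent copy $\tilde\xi$,

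$$z:=\zeta_\xi^{\mathsf T}\zeta_{\tilde\xi}=\Lambda\theta^2\bar\xi,\qquad\bar\xi=J^{-1}\sum_l\xi_l\tilde\xi_l.$$

After averaging over $s_i$, the likelihood ratio of one vector with respect to $\theta=0$ is

$$e^{-\|\zeta_\xi\|^2/2}\big\{\cosh(\zeta_\xi^{\mathsf T}u)+\tanh(\mu^{\mathsf T}u)\sinh(\zeta_\xi^{\mathsf T}u)\big\}.$$

Under $\theta=0$, the pair $(\zeta_\xi^{\mathsf T}u,\zeta_{\tilde\xi}^{\mathsf T}u)$ is centred normal and independent of $\mu^{\mathsf T}u$. The product of the ratios for $\xi$ and $\tilde\xi$ thus has expectation $\cosh z+\psi\sinh z$, where

$$\psi=\mathrm E\tanh^2(\mu^{\mathsf T}u)\le\min(1,\Lambda+\Lambda^2)\le2\Lambda.$$

By Hoeffding's lemma, $\cosh z+\psi\sinh z\le\exp(\psi z+z^2/2)$. Hence

$$1+\chi^2\le\mathrm E\exp\big(3m\Lambda^2\theta^2|\bar\xi|\big).$$

Choose $\theta^2=\min\{1,\sqrt J/(30m\Lambda^2)\}$. Since $\mathrm E\exp(\sqrt J|\bar\xi|)\le2e^{1/2}$, Jensen's inequality gives $1+\chi^2\le(2e^{1/2})^{1/10}<1.13$. The total variation distance in the original experiment is therefore below $0.2$, and every test errs with probability at least $0.4$ under some model. As $\theta^2\ge c\min\{1,p/(N^{3/2}n^{1/2})\}$, the separation (12) proves (ii). □

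**Proof of Proposition 3.** Let $\beta^2=\theta/m$. The first family is indexed by $s\in\{-1,1\}^m$, and its two blocks are

$$\mathcal M(0,2\beta s,2)\qquad\text{and}\qquad\mathcal M(\beta^2,\beta s,1).$$

In (6), both blocks have the same matrix $\Psi^{-1}H$, and in both the matrix being inverted is $A+2\beta^2\Pi$. The dense terms cancel exactly. Thus $\Delta$ is diagonal: it equals $-\beta^2\Pi$ on the path, $-\frac12I$ on the leaves $X_i$, and zero elsewhere.

The second family is the single model with blocks $\mathcal M(0,0,2)$ and $\mathcal M(\beta^2,0,1)$. By (6), its $\Delta$ is the same matrix, except that the four entries indexed by $\{a,b\}$ equal $g(\beta^2)-g(0)$. By Lemma 4 their absolute value is at least $\theta/72$.

In both families $\Delta$ has at most $2m+4<p$ non-zero entries, the variances are at most $6$, and $\omega_a,\omega_b\le2$. Lemma 5 with $M=4n$ and $\vartheta=2\beta^2$ gives $\mathrm{KL}\le96n^2\theta^2/m$. Therefore $\mathrm{TV}\le\theta n\sqrt{48/m}\le20\,\theta n/\sqrt p$. □
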